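# A FINITE-DIMENSIONAL PROOF OF THE LIMIT THEOREM FOR SIMULATED WORST-CASE EXPECTATIONS WITH ONE FINITELY SUPPORTED MARGINAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the Monte Carlo estimator of a worst-case expectation over all joint distributions with two given marginals. When one marginal has finite support, the other is sampled i.i.d., and the costs are square integrable, Blanchet, He, and Lam (2017) showed that $n^{1/2}$ times the error converges in law to the maximum of a Gaussian field over the set of dual solutions. Their proof, and the later ones known to us, rely on a central limit theorem in a function space and a functional delta method. We give a short, self-contained proof of the full theorem that uses neither. Labeling the samples through an optimal coupling yields an affine upper bound on the sampled dual objective that is exact at every solution of the true dual. The ordinary central limit theorem for a single random vector then suffices.

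## 1 INTRODUCTION

We are concerned with the error made when a worst-case expectation with known marginals is computed by simulation. Let $\mu$ and $\nu$ be distributions on $\mathbb R^d$ and $\mathbb R^l$, and let $\Pi(\mu,\nu)$ be the set of their couplings. For a real-valued Borel cost $c$, the target quantity is

$$V=\min\{\mathbb E_\pi[c(X,Y)]:\pi\in\Pi(\mu,\nu)\}.\tag{1}$$

In risk analysis, (1) bounds a performance measure under unknown dependence. In statistics, it is the optimal transport cost between $\mu$ and $\nu$ (e.g., Villani 2008).

Suppose that $\nu$ has $m$ support points, that the cost to each of them is square integrable under $\mu$, and that $\mu$ is replaced by $n$ i.i.d. samples. Blanchet et al. (2017) proved a central limit theorem (CLT) for the resulting value, with rate $n^{-1/2}$ in every dimension and without assuming a unique dual solution. They restrict the dual problem to a compact set and apply Theorem 5.7 of Shapiro et al. (2009) on sample average approximation (SAA). That theorem, which goes back to Shapiro (1991), rests on a CLT in a space of continuous functions, Hadamard directional differentiability of the optimal value, and the delta method in Banach spaces.

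Later treatments have the same structure. Del Barrio et al. (2024) prove that the dual integrands form a Donsker class and apply the differentiability result of Cárcamo et al. (2020). Hundrieser et al. (2024) develop this method for more general marginals; see also the survey of del Barrio et al. (2025). The recent SAA limit theorem of Nguyen et al. (2026) likewise starts from weak convergence of the whole objective process. The Efron–Stein method of del Barrio and Loubes (2019) is different, but it relies on unique dual solutions and centers the estimator at its mean rather than at $V$.

Our contribution is a proof of the theorem of Blanchet et al. (2017), under its original hypothesis, that needs no weak convergence of processes. Apart from elementary facts about convergence, it uses the strong law of large numbers, the CLT in $\mathbb R^{m+1}$, and the separation of a point from a compact convex set in $\mathbb R^m$. The required duality is proved along the way.

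The closest work in method is the convexity approach to M-estimation (Niemiro 1992, Hjort and Pollard 1993), which expands a convex criterion around a unique optimizer into a linear term and a remainder. Here the linear term comes from an optimal coupling. By classical complementary slackness, the remainder vanishes on the entire solution set, and elsewhere we need only its sign. We have not found this argument in the literature on the present theorem.

Section 2 describes the estimator, Section 3 states and proves the theorem, and Section 4 discusses the argument and an extension.

## 2 ALGORITHMIC DESCRIPTION

Let $\{y_1,\dots,y_m\}$ be the support of $\nu$. Write $p_j=\nu\{y_j\}>0$, $p=(p_j)_{j=1}^m$, and $c_j(x)=c(x,y_j)$. The procedure draws $X_1,\dots,X_n$ i.i.d. from $\mu$, forms their empirical distribution $\mu_n$, and solves the finite linear program

$$V_n=\min\{\mathbb E_\pi[c(X,Y)]:\pi\in\Pi(\mu_n,\nu)\}.\tag{2}$$

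The duals of (1) and (2) are expressed through

$$F(x,\beta)=\min_{j=1,\dots,m}\{c_j(x)-\beta_j\}+\beta\cdot p,\qquad\beta\in\mathbb R^m.$$

Their objectives are $H(\beta)=\mathbb E_\mu[F(X,\beta)]$ and $H_n(\beta)=\frac1n\sum_{i=1}^nF(X_i,\beta)$, respectively.

## 3 CONVERGENCE ANALYSIS

Our only hypothesis is the one in Theorem 1 of Blanchet et al. (2017), where it is called Assumption 2.

**Assumption 1** The support of $\nu$ is the finite set $\{y_1,\dots,y_m\}$, and $\mathbb E_\mu[c_j(X)^2]<\infty$ for every $j$.

Put $\mathbb R^m_0=\{\beta\in\mathbb R^m:\sum_j\beta_j=0\}$, and define the dual value and solution set by

$$V'=\max_{\beta\in\mathbb R^m}H(\beta),\qquad\mathbb S=\{\beta\in\mathbb R^m_0:H(\beta)=V'\}.$$

Let $G$ be a centered Gaussian field with

$$\mathrm{Cov}(G(\beta),G(\beta'))=\mathrm{Cov}\Big(\min_j\{c_j(X)-\beta_j\},\ \min_j\{c_j(X)-\beta'_j\}\Big),\qquad X\sim\mu.\tag{3}$$

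As usual, $G$ is taken to have continuous paths on $\mathbb S$. The proof constructs such a version. All such versions give the same law to the maximum over $\mathbb S$, because it equals the supremum over a countable dense subset.

**Theorem 1** (Blanchet et al. 2017) Under Assumption 1, as $n\to\infty$, we have $V_n\to V'$ in probability and

$$n^{1/2}(V_n-V')\Rightarrow G^*:=\max_{\beta\in\mathbb S}G(\beta).$$

**Remark 1** Under the same assumption, the proof also gives $V_n\to V'$ almost surely, and $V'=V$ with no sign or semicontinuity condition on $c$. It represents $G^*$ as $W+\max_{\beta\in\mathbb S}\beta\cdot Z$ for a centered Gaussian vector $(W,Z)$ in $\mathbb R\times\mathbb R^m$.

### 3.1 Proof of Theorem 1

Throughout, $\|\cdot\|$ and $\mathrm{dist}$ refer to the maximum norm, and $e_1,\dots,e_m$ are the coordinate vectors. Set $M(x)=\max_j|c_j(x)|$ and $p_{\min}=\min_jp_j$.

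The function $F(x,\cdot)$ is 2-Lipschitz. It is unchanged when the same constant is added to all the $\beta_j$, so we may always maximize over $\mathbb R^m_0$. Since a minimum is at most each of its terms,

$$F(x,\beta)\le c_j(x)+\beta\cdot(p-e_j)\qquad\text{for all }x,\ \beta,\ j.\tag{4}$$

We begin with duality, treating $\mu$ and $\mu_n$ together. The lemma is known and is proved for completeness. Part (a) is similar to Lemma 2.1 in the preprint version of del Barrio et al. (2024). Part (b) obtains a coupling from the first-order condition of the dual, in the spirit of Strassen (1965) and Aurenhammer et al. (1998).

**Lemma 1** Let $\rho$ be a distribution on $\mathbb R^d$ with $\mathbb E_\rho[M(X)]<\infty$, and let $H_\rho(\beta)=\mathbb E_\rho[F(X,\beta)]$.

(a) $H_\rho$ attains its maximum, and every maximizer in $\mathbb R^m_0$ satisfies $\|\beta\|\le2\mathbb E_\rho[M(X)]/p_{\min}$.

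(b) The minimum of $\mathbb E[c_J(X)]$ over pairs $(X,J)$ with $X\sim\rho$ and $J\sim p$ is attained and equals $\max H_\rho$.

*Proof.* (a) Let $\beta\in\mathbb R^m_0$ have largest coordinate $\beta_k$. Since $\min_j\beta_j\le0\le\beta_k$, (4) gives

$$F(x,\beta)\le c_k(x)-\sum_jp_j(\beta_k-\beta_j)\le M(x)-p_{\min}\|\beta\|.$$

Also $F(x,0)\ge-M(x)$. Thus $H_\rho(\beta)<H_\rho(0)$ whenever $\beta$ violates the stated bound, and (a) follows by continuity.

(b) For any such pair, $\mathbb E[e_J]=p$, so (4) gives $\max H_\rho\le\mathbb E[c_J(X)]$. Fix a maximizer $\beta^*$ and let $A(x)=\operatorname{argmin}_j\{c_j(x)-\beta_j^*\}$. Equality holds if $J\in A(X)$, so it suffices to find such a $J$ with law $p$.

For each nonempty $I\subset\{1,\dots,m\}$, choose a probability vector $q_I$ supported in $I$. Given $X$, draw $J$ from $q_{A(X)}$. Its law is $\sum_I\rho\{x:A(x)=I\}\,q_I$, and as the $q_I$ vary these laws form a compact convex set $K\subset\mathbb R^m$. For any $u\in\mathbb R^m$, optimality of $\beta^*$ and bounded convergence give

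$$0\ge\lim_{t\downarrow0}\frac{H_\rho(\beta^*+tu)-H_\rho(\beta^*)}{t}=u\cdot p-\mathbb E_\rho\Big[\max_{j\in A(X)}u_j\Big]=u\cdot p-\max_{q\in K}u\cdot q.$$

Hence no hyperplane strictly separates $p$ from $K$, and so $p\in K$. □

In particular, $V=V'$, $V_n=\max H_n$, and $\mathbb S$ is nonempty and compact. For each outcome, let $\beta^{(n)}$ be any maximizer of $H_n$ in $\mathbb R^m_0$; the choice need not be measurable. The next step is the standard consistency argument for SAA.

**Proposition 2** Under Assumption 1, almost surely, $V_n\to V'$ and $\mathrm{dist}(\beta^{(n)},\mathbb S)\to0$.

*Proof.* By the strong law, almost surely $\mathbb E_{\mu_n}[M(X)]\to\mathbb E_\mu[M(X)]$ and $H_n(\beta)\to H(\beta)$ for all $\beta\in\mathbb Q^m$. Fix such an outcome. By Lemma 1(a), some ball contains $\mathbb S$ and all the $\beta^{(n)}$. Since $H_n$ and $H$ are 2-Lipschitz, $H_n\to H$ uniformly on this ball. Therefore $V_n\to V'$ and $H(\beta^{(n)})\to V'$, so every limit point of the bounded sequence $\beta^{(n)}$ lies in $\mathbb S$. □

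We now come to the main argument.

*Proof of Theorem 1.* The first claim is contained in Proposition 2. For the second, let $(X,J)$ be an optimal pair from Lemma 1(b) with $\rho=\mu$. By (4),

$$F(X,\beta)-V'\le\big(c_J(X)-V'\big)+\beta\cdot(p-e_J).\tag{5}$$

The right side has mean zero for every $\beta$. If $\beta\in\mathbb S$, so does the left side. Hence *(5) is an almost sure equality for each $\beta\in\mathbb S$.*

The claim concerns only the law of $V_n$, so we may take the $X_i$ to be the first components of i.i.d. copies $(X_i,J_i)$ of $(X,J)$. By Assumption 1 and the CLT in $\mathbb R^{m+1}$,

$$(W_n,Z_n):=n^{-1/2}\sum_{i=1}^n\big(c_{J_i}(X_i)-V',\ p-e_{J_i}\big)\Rightarrow(W,Z),$$

where $(W,Z)$ is centered Gaussian with the covariance of one summand. By the equality case of (5), the field $\beta\mapsto W+\beta\cdot Z$ has covariance (3) on $\mathbb S$. It is therefore a continuous version of $G$ there.

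Summing (5) over the sample gives

$$n^{1/2}\big(H_n(\beta)-V'\big)\le W_n+\beta\cdot Z_n\qquad\text{for all }\beta\in\mathbb R^m.\tag{6}$$

Almost surely, equality holds on a countable dense subset of $\mathbb S$, and thus on all of $\mathbb S$ by continuity. Using this equality on $\mathbb S$ and the inequality at $\beta^{(n)}$, we get

$$W_n+\max_{\beta\in\mathbb S}\beta\cdot Z_n\ \le\ n^{1/2}(V_n-V')\ \le\ W_n+\beta^{(n)}\cdot Z_n.\tag{7}$$

Let $R_n$ be the middle term of (7) minus the left term. Comparing $\beta^{(n)}$ with a nearest point of $\mathbb S$ gives

$$0\le R_n\le\|Z_n\|_1\,\mathrm{dist}(\beta^{(n)},\mathbb S).$$

By Proposition 2, the random variables $R_n/(1+\|Z_n\|_1)$ tend to zero almost surely. As $(Z_n)$ is tight, $R_n\to0$ in probability. Finally, $z\mapsto\max_{\beta\in\mathbb S}\beta\cdot z$ is continuous because $\mathbb S$ is compact. The continuous mapping theorem and Slutsky's theorem yield

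$$n^{1/2}(V_n-V')\Rightarrow W+\max_{\beta\in\mathbb S}\beta\cdot Z,$$

which has the law of $G^*$. □

## 4 ADDITIONAL DISCUSSION AND EXTENSIONS

We first explain why no functional CLT is needed. The usual upper bound, $V_n-V'\le(H_n-H)(\beta^{(n)})$, evaluates the centered objective at a random point that may lie outside $\mathbb S$. Using it requires uniform control of $H_n-H$ near $\mathbb S$ at scale $n^{-1/2}$. In terms of (5), this amounts to centering the slack between the two sides, which loses its sign. In (7), the nonnegative slack is simply dropped. What remains is affine in $\beta$, so its fluctuations are carried by $m+1$ sample means, and consistency of $\beta^{(n)}$ with no rate is enough.

The argument also allows estimated weights. Under Assumption 1, let $(\hat p_n)$ be a sequence of random probability vectors in $\mathbb R^m$, independent of the sample. Suppose that $\hat p_n\to p$ almost surely and $n^{1/2}(\hat p_n-p)\Rightarrow Z'$, and let $\widetilde V_n$ be the value of (2) with weights $\hat p_n$. Almost surely, all these weights eventually exceed $p_{\min}/2$. Lemma 1 then shows that $\widetilde V_n$ is the maximum of $H_n(\beta)+\beta\cdot(\hat p_n-p)$ and that the maximizers in $\mathbb R^m_0$ stay bounded. The added term tends to zero uniformly on bounded sets, so the proof of Proposition 2 applies. Relations (6) and (7) hold for the new objective and value, with $Z_n+n^{1/2}(\hat p_n-p)$ in place of $Z_n$. Taking the labeled sample independent of $(\hat p_n)$, we obtain

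$$n^{1/2}(\widetilde V_n-V')\Rightarrow W+\max_{\beta\in\mathbb S}\beta\cdot(Z+Z'),$$

with $Z'$ independent of $(W,Z)$. When $\hat p_n$ is the vector of frequencies in a sample from $\nu$ of size proportional to $n$, this is the two-sample limit of del Barrio et al. (2024).

Finally, the proof uses no property of $\mathbb R^d$, so $X$ may take values in any measurable space. Finiteness of the support of $\nu$ is used in an essential way, since it gives $p_{\min}>0$ and makes $Z_n$ finite-dimensional. Some such restriction is necessary. As Blanchet et al. (2017) point out, for two uniform marginals on $[0,1]^d$ with Euclidean cost and $d\ge3$, the expected error is of order $n^{-1/d}$.
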